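# Note on the Lagrangean gap in max-linear optimization: from two cost functions to many

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonempty set $S\subseteq\{0,1\}^n$, let $\gamma_p(S)$ be the largest additive error of the Lagrangean bound when a maximum of $p$ affine functions, with linear coefficients in $[-1,1]$, is minimized over $S$. We ask whether the case $p=2$ controls all other cases.

We prove that $\gamma_p(S)=O(p^2\log n)\,\gamma_2(S)$ for every $S$. The logarithm is necessary: there are sets with $\gamma_2(S)\le 9$ and $\gamma_3(S)=\Omega(\log n)$. More generally, for fixed $p>k\ge2$, the largest possible ratio $\gamma_p(S)/\gamma_k(S)$ is $\Theta(\log n)$. The upper bound comes with a polynomial reduction of rounding for $p$ cost functions to the patching of two solutions for two cost functions.

## 1. Introduction

Let $S\subseteq\{0,1\}^n$ be nonempty, with $n\ge 2$. Call a row vector *normalized* if its entries lie in $[-1,1]$. For normalized $c^1,\dots,c^p$ and real $\beta_1,\dots,\beta_p$, put

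$$f(x):=\max\{c^1x+\beta_1,\dots,c^px+\beta_p\}. \tag{1.1}$$

Up to scaling and the constants $\beta_q$, minimizing $f$ over $S$ is the *max-linear combinatorial optimization (MLCO) problem* of Chung, Hamacher, Maffioli and Murty [8]. Such constants appear as soon as branching fixes a variable at 1. The branch and bound approach of [8] uses the Lagrangean bound

$$L_1(S):=\max_{\pi\ge0,\ \sum\pi_q=1}\ \min_{x\in S}\ \sum_q\pi_q(c^qx+\beta_q)=\min_{x\in\operatorname{conv}S}f(x). \tag{1.2}$$

The second equality is the minimax theorem. We define

$$\gamma_p(S):=\sup\Big\{\min_{x\in S}f(x)-L_1(S):\ f\text{ as in (1.1)}\Big\}. \tag{1.3}$$

The case $p=2$ is singled out in [8], both for its complexity and for the computation of $L_1$. This suggests the following question. *If the Lagrangean bound is accurate on $S$ for two cost functions, must it be accurate on $S$ for more?*

Known bounds on $\gamma_p$ use the structure of $S$. For the full cube, Spencer's theorem [15] leads to $O(\sqrt p)$. For matroid bases, the methods of Grandoni et al. [11] give $O(p)$, and those of Bansal and Nagarajan [1] give $O(\sqrt p)$.

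The closest work concerns matchings and matroid intersection. Berger et al. [3] handle two cost functions by patching two Lagrangean solutions. Grandoni and Zenklusen [12] observe that this method does not appear to extend to more cost functions, and the extensions in [7, 11, 12] use further arguments specific to these problems.

Two lines of work apply to general sets. Elbassioni [10] gives black-box reductions for robust problems with nonnegative costs, with multiplicative guarantees. Casini and Papini [6] and Dilworth et al. [9] bound the distance from a subset of $\mathbb R^p$ to its convex hull, but they assume that midpoints can already be approximated in all $p$ coordinates at once. We know of no earlier comparison of $\gamma_p$ with $\gamma_2$ for general $S$.

Section 2 restates the question as one about rounding. In Section 3 we prove $\gamma_p(S)=O(p^2\log n)\gamma_2(S)$ and make the proof algorithmic. Section 4 shows that, for every fixed $k\geq2$, a factor of order $\log n$ can be lost in passing from $k$ to $k+1$ cost functions. In particular, bounds independent of $n$, such as those quoted above, cannot follow from the two-function case alone.

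## 2. Relation to rounding problems

We say that $x\in\operatorname{conv}S$ can be *$p$-rounded with error $\gamma$* if, for all normalized $c^1,\dots,c^p$, some $z\in S$ satisfies

$$c^q(z-x)\le\gamma,\qquad q=1,\dots,p. \tag{2.1}$$

**Lemma 2.1.** (a) *The number $\gamma_p(S)$ is the least $\gamma$ such that every point of $\operatorname{conv}S$ can be $p$-rounded with error $\gamma$.*

(b) *If every point on a segment between two members of $S$ can be $p$-rounded with error $\gamma$, then $\gamma_p(S)\le(p-1)\gamma$.*

**Proof.** (a) Rounding a minimizer in (1.2) shows that $\gamma_p(S)\le\gamma$. Conversely, given $x$, put $\beta_q:=-c^qx$. Then $L_1(S)\le0$, so some $z\in S$ has $f(z)\le\gamma_p(S)$.

(b) The costs map $\operatorname{conv}S$ onto a polytope in $\mathbb R^p$. Move the image of $x$ as far as possible within this polytope in direction $(-1,\dots,-1)$. The resulting point lies in a face of dimension at most $p-1$, so it is a convex combination of the images of at most $p$ members of $S$. Replace two of these members by a rounding of their weighted mean, and repeat. Each of the at most $p-1$ replacements raises every cost by at most $\gamma$. □

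Clearly $\gamma_p$ is nondecreasing in $p$. If $|S|\ge2$, then $\gamma_2(S)\ge1/2$: use the costs $\pm x_i$ at a point with $x_i=1/2$.

The constants in (1.1) matter little when all members of $S$ have the same number $r>0$ of ones, as bases and maximum matchings do. Subtracting $c^qx/r$ from every entry of $c^q$ gives a vector in $[-2,2]^n$ whose value at $z\in S$ is $c^q(z-x)$. For such sets, requiring $\beta=0$ therefore changes (1.3) by a factor of at most 2.

Two cost functions suffice to control any number of costs on average, while also keeping one further linear function concentrated. The passage to a distribution below is a duality argument in the manner of Carr and Vempala [5].

**Lemma 2.2.** *Let $\gamma\ge\gamma_2(S)$, let $x\in\operatorname{conv}S$, and let $a,w^1,\dots,w^k$ be normalized. There is a random $z\in S$, taking at most $k+2$ values, such that*

$$\mathbb E\,|a(z-x)|\le\gamma\quad\text{and}\quad \mathbb E\,w^j(z-x)\le\gamma,\qquad j=1,\dots,k. \tag{2.2}$$

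**Proof.** Let $\pi_0,\dots,\pi_k\ge0$ have sum 1. Both vectors $\sum_{j\ge1}\pi_jw^j\pm\pi_0a$ are normalized. By Lemma 2.1, some $z\in S$ satisfies

$$\pi_0|a(z-x)|+\sum_{j\ge1}\pi_jw^j(z-x)\le\gamma. \tag{2.3}$$

The minimax theorem now gives a distribution satisfying (2.2). These distributions form a polytope defined by nonnegativity, one equation and $k+1$ inequalities. A vertex has at most $k+2$ positive entries. □

## 3. Upper bounds

The restriction to 0-1 variables is essential. Consider the integer points on the boundary of a square of side $K$. From any point of the square we can move to the boundary without raising either of two given costs, so $\gamma_2\le1/2$. At the centre, the costs $x_1$, $x_2$, $-x_1-x_2$ show that $\gamma_3\ge K/4$.

We use the 0-1 structure through the function

$$\Phi(x):=\sum_i x_i(1-x_i),$$

a usual measure of progress in discrepancy rounding (see Lovett and Meka [14]). Write $\mathbf 1$ for the all-ones vector, and juxtaposition for the scalar product. For $x,y\in[0,1]^n$ and $u\in\{0,1\}^n$,

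$$\Phi(y)=\Phi(x)+(\mathbf 1-2x)(y-x)-\|y-x\|_2^2, \tag{3.1}$$

$$\|u-x\|_1=2\Phi(x)+(\mathbf 1-2x)(u-x). \tag{3.2}$$

Note that $\mathbf 1-2x$ is normalized. Put $N:=40(p+2)$ and $\varepsilon:=1/(4N)$.

**Lemma 3.1.** *Let $\gamma\ge\gamma_2(S)$ and let $c^1,\dots,c^p$ be normalized. If $x\in\operatorname{conv}S$ and $\Phi(x)\ge16\gamma/\varepsilon^2$, then some $x'\in\operatorname{conv}S$ satisfies*

$$\Phi(x')\le(1-\varepsilon^2/4)\Phi(x)\quad\text{and}\quad c^q(x'-x)\le2\gamma,\qquad q=1,\dots,p.$$

**Proof.** Put $D:=\Phi(x)$. We first replace $x$ by a mixture of a few solutions at comparable distances from $x$. We then move these solutions a short way towards the heaviest one. The moves have nearly the same sign pattern, so they cannot cancel each other.

*Step 1: a small mixture.* Apply Lemma 2.2 with $a=\mathbf 1-2x$ and $w^q=c^q$. We obtain at most $p+2$ solutions $u^i$ with weights $\lambda_i$, where we may assume $\lambda_0\ge1/(p+2)$. Put

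$$y:=\sum_i\lambda_iu^i,\qquad e_i:=|a(u^i-x)|.$$

Then $\sum\lambda_ie_i\le\gamma$, and by (2.2) and (3.1),

$$c^q(y-x)\le\gamma,\qquad \Phi(y)\le D+\gamma. \tag{3.3}$$

Complementing variables changes neither $\Phi$ nor $\gamma_2(S)$, so assume $u^0=0$. Since $e_0\le(p+2)\gamma\le D$, equation (3.2) gives

$$\|u^i\|_1\le\|u^i-x\|_1+\|u^0-x\|_1\le5D+e_i. \tag{3.4}$$

Split each $\lambda_i$ with $i\ne0$ into pieces of size $1/N$ and at most one smaller piece. This gives

$$y=\sum_{j\in J}\mu_jv^j,\qquad \sum_{j\in J}\mu_j\le1-\varepsilon.$$

Here each $v^j$ is one of the $u^i$, each $\mu_j\le1/N$, and at most $p+1$ of the $\mu_j$ are smaller than $1/N$.

*Step 2: the moves.* For each $j$, apply Lemma 2.2 at the point $y^j:=(1-\varepsilon)v^j\in\operatorname{conv}S$. Use $a=v^j$ and the vectors $c^1,\dots,c^p$, $\mathbf 1-2y$ and $\mathbf 1-v^j$. Call the random solution $z^j$, and let

$$r^j:=(v^j-z^j)^+,\qquad s^j:=(z^j-v^j)^+$$

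be the 0-1 vectors of dropped and added elements. Then

$$v^j(z^j-y^j)=\varepsilon\|v^j\|_1-\|r^j\|_1,\qquad(\mathbf 1-v^j)(z^j-y^j)=\|s^j\|_1.$$

Hence the distributions of the $z^j$ satisfy the $p+3$ linear inequalities

$$\begin{aligned}
&\sum_j\mu_j\,\mathbb E\,w(z^j-y^j)\le(1-\varepsilon)\gamma\qquad\text{for }w=c^1,\dots,c^p,\ \mathbf 1-2y,\\
&\sum_j\mu_j\,\mathbb E\|s^j\|_1\le\gamma,\\
&\sum_j\mu_j\,\mathbb E\,\big|\,\|r^j\|_1-\varepsilon\|v^j\|_1\big|\le\gamma.
\end{aligned} \tag{3.5}$$

As in the proof of the Shapley–Folkman lemma (see Starr [16]), replace these distributions by a vertex of the polytope of all families of distributions satisfying (3.5). A vertex has at most $|J|+p+3$ positive entries. Thus all but at most $p+3$ of the $z^j$ are now deterministic.

Put $r:=\sum\mu_j\mathbb Er^j$, $s:=\sum\mu_j\mathbb Es^j$, and

$$x':=\frac1{1-\varepsilon}\sum_j\mu_j\mathbb Ez^j=\frac{y-r+s}{1-\varepsilon}.$$

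Since $0\in S$, we have $x'\in\operatorname{conv}S$. The first line of (3.5) says that

$$c^q(x'-y)\le\gamma,\qquad(\mathbf 1-2y)(x'-y)\le\gamma. \tag{3.6}$$

Together with (3.3), this proves the claim about the costs.

*Step 3: progress.* Call $j$ *good* if $\mu_j=1/N$ and $z^j$ is deterministic. At most $2p+4$ indices are not good. By (3.4), their contribution to

$$R:=\|y\|_1=\sum_j\mu_j\|v^j\|_1$$

is at most $5D(2p+4)/N+\gamma=D/4+\gamma$. All the $r^j$ are nonnegative, so the last line of (3.5) gives

$$\|r\|_2^2\ge\frac1N\sum_{j\text{ good}}\mu_j\|r^j\|_1\ge\frac{\varepsilon(R-D/4-\gamma)-\gamma}{N}\ge4\varepsilon^2(R-D/4)-2\gamma.$$

Moreover, $rs\le\|s\|_1\le\gamma$, $\|y\|_2^2\le R$ and $\Phi(y)\le R$. Therefore

$$\begin{aligned}
\|x'-y\|_2^2&\ge\|r-s-\varepsilon y\|_2^2\ \ge\ \tfrac12\|r-s\|_2^2-\varepsilon^2\|y\|_2^2\\
&\ge\tfrac12\|r\|_2^2-\gamma-\varepsilon^2R\ \ge\ \varepsilon^2\big(\Phi(y)-D/2\big)-2\gamma.
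\end{aligned}$$

By (3.1), (3.6) and (3.3),

$$\Phi(x')\le(1-\varepsilon^2)\Phi(y)+\varepsilon^2D/2+3\gamma\le(1-\varepsilon^2/2)D+4\gamma.$$

Finally, $4\gamma\le\varepsilon^2D/4$ by assumption. □

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $n,p\ge2$ and every nonempty $S\subseteq\{0,1\}^n$,*

$$\gamma_p(S)\le C\,p^2\log n\cdot\gamma_2(S).$$

**Proof.** We may assume $|S|\ge2$, so that $\gamma:=\gamma_2(S)\ge1/2$. Start from any point of $\operatorname{conv}S$ and apply Lemma 3.1 as long as possible. Initially $\Phi\le n/4$, so there are at most $4\varepsilon^{-2}\ln n$ rounds. Each round raises every cost by at most $2\gamma$.

The last point $x$ has $\Phi(x)<16\gamma/\varepsilon^2$. Averaging (3.2) over a convex representation of $x$ shows that some $z\in S$ has $\|z-x\|_1\le2\Phi(x)$. The total error is at most $8\varepsilon^{-2}(\ln n+4)\gamma$, and Lemma 2.1(a) applies. □

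The theorem has a geometric reading. Suppose that every image of $S$ under two normalized linear functions is $\gamma$-dense in its convex hull, in the maximum norm. Then every image under $p$ such functions is $O(\gamma p^2\log n)$-dense in its convex hull. This follows by rounding for the $2p$ costs $\pm c^q$.

By a *patching procedure with error $\gamma$* we mean an oracle of the following kind. It receives $u,v\in S$, a rational point $x$ on the segment between them, and two rational normalized costs. It returns $z\in S$ satisfying (2.1) for these two costs.

**Theorem 3.3.** *Suppose $S$ has a patching procedure with known rational error $\gamma\ge1/2$. Let $x$ be given as a rational convex combination of members of $S$, and let $c^1,\dots,c^p$ be rational and normalized. Then a solution $z\in S$ with*

$$c^q(z-x)\le O(\gamma p^2\log n),\qquad q=1,\dots,p,$$

*can be found deterministically in polynomial time, with polynomially many oracle calls.*

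**Proof.** We may assume $\gamma\le n$. By the proof of Lemma 2.1(b), one oracle call 2-rounds any explicit convex combination with error $\gamma$. Hence we can solve (2.3) for any rational $\pi$.

We replace the minimax theorem in Lemma 2.2 by Blackwell's procedure [4]. Let $\varphi(z)\in[-2n,2n]^{k+1}$ have the entries $|a(z-x)|-\gamma$ and $w^j(z-x)-\gamma$. Start with $\sigma=0$. Repeatedly use (2.3) to find $z$ with $\sigma^+\varphi(z)\le0$, and add $\varphi(z)$ to $\sigma$. Each step raises $\|\sigma^+\|_2^2$ by at most $4n^2(k+1)$. After $16n^2(k+1)$ steps, the uniform distribution on the solutions found satisfies (2.2) with $\gamma+1/2\le2\gamma$ in place of $\gamma$.

The vertices needed in Lemmas 2.2 and 3.1 are found by linear programming over these solutions. Thus a round of Lemma 3.1, with $2\gamma$ in place of $\gamma$, takes polynomial time. Its output is a combination of $O(p)$ solutions.

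To keep the numbers short, round the weights after every round to a common denominator of order $pn$, moving the point by at most $1/2$ in $\|\cdot\|_1$. This changes $\Phi$ and every cost by at most $1/2$. So $\Phi$ still shrinks by a factor of at most $1-\varepsilon^2/8$ per round, and we finish as in Theorem 3.2. □

If linear optimization over $S$ is polynomial, as assumed in [8], the ellipsoid method provides a minimizer in (1.2) as an explicit convex combination (Grötschel et al. [13]). With a polynomial patching procedure, Theorem 3.3 then finds $z\in S$ with $f(z)\le L_1(S)+O(\gamma p^2\log n)$ in polynomial time.

## 4. Lower bounds

Fix $k\ge2$. Our set will be a discrete epigraph of a nearly convex function, a device also used by Dilworth et al. [9]. Our function has a logarithmic peak along a subspace of codimension $k+1$. With $k$ costs to respect, one can always step off the peak cheaply. With $k+1$ costs this can be prevented.

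Let $m\ge2$, and put

$$b:=k+2,\quad s:=3(b+1),\quad W:=bs,\quad K:=(bW)^m,\quad\eta:=2^{1-m}.$$

Consider the complete $b$-ary tree of depth $m$, with leaf set $\Omega$. A node $I$ has depth $\ell(I)$ and, if it is internal, children $I1,\dots,Ib$. Let

$$E:=\Big\{e\in\mathbb R^b:\sum_qe_q=0\Big\},$$

with Euclidean norm $|\cdot|$. This space has dimension $k+1$.

For $X\in\mathbb R^\Omega$, let $X_I$ be the mean of $X$ over the leaves below $I$. At an internal node we have the Haar coefficient

$$\Delta_IX:=(X_{I1}-X_I,\dots,X_{Ib}-X_I)\in E.$$

Define a seminorm and a linear map into $E$ by

$$\|X\|^2:=\sum_IW^{2\ell(I)}|\Delta_IX|^2,\qquad AX:=\sum_Is^{\ell(I)}\Delta_IX,$$

where the sums run over internal nodes. The Cauchy–Schwarz inequality gives

$$\sum_{\ell(I)=j}s^j|\Delta_IX|\le b^{-j/2}\|X\|\le2^{-j}\|X\|. \tag{4.1}$$

From this and $|\Delta_IX|^2\le b\|X\|_\infty^2$ we get

$$|AX|\le2\|X\|,\qquad\|X\|\le K\|X\|_\infty. \tag{4.2}$$

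For an internal node $I$ and $e\in E$, let $\chi_{I,e}$ equal $e_q$ on the leaves below $Iq$, for $q=1,\dots,b$, and zero elsewhere. Its Haar coefficient at $I$ is $e$, and all its other coefficients vanish.

The next lemma says that, inside the box spanned by any vector $D$, we can move $AX$ in every direction by an amount comparable to $|AD|$, up to an error of order $\eta\|D\|$.

**Lemma 4.1.** *For every $D\in\mathbb R^\Omega$ there are $\rho\ge0$ and a linear map $e\mapsto F_e$ from $E$ to $\mathbb R^\Omega$ such that*

$$|AD|\le4b\rho+2\eta\|D\|$$

*and, whenever $|e|=1$,*

$$AF_e=\rho e,\qquad\|F_e\|\le\tfrac12\|D\|,\qquad|F_e(\omega)|\le|D(\omega)|\ \text{ for all }\omega\in\Omega.$$

**Proof.** Put $a_I:=|\Delta_ID|$ and $T:=\sum_Is^{\ell(I)}a_I\ge|AD|$. Call an internal node $I$ *dominant* if $a_{I'}\le(b+1)^{-l}a_I$ for every $l\ge1$ and every internal node $I'$ lying $l$ levels below $I$.

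If $I$ is not dominant, some such $I'$ satisfies

$$s^{\ell(I)}a_I<3^{-l}s^{\ell(I')}a_{I'}.$$

Each $I'$ has at most one ancestor for each $l$. So the nodes that are not dominant contribute at most $T\sum_{l\ge1}3^{-l}=T/2$ to $T$. By (4.1), the nodes of depth $m-1$ contribute at most $\eta\|D\|$. Let $\mathcal D$ be the set of dominant nodes of depth at most $m-2$, and put

$$\rho:=\frac1{2b}\sum_{I\in\mathcal D}s^{\ell(I)}a_I.$$

Then $2b\rho\ge|AD|/2-\eta\|D\|$, which is the first claim.

Let $I\in\mathcal D$. Since $\sum_qD_{Iq}^2\ge a_I^2$, some child $I^*$ has $|D_{I^*}|\ge a_I/\sqrt b$. For every leaf $\omega$ below $I^*$, dominance and $b\ge4$ give

$$|D(\omega)|\ge\frac{a_I}{\sqrt b}-a_I\sum_{l\ge1}(b+1)^{-l}\ge\frac{a_I}b. \tag{4.3}$$

Define

$$F_e:=\frac1{2W}\sum_{I\in\mathcal D}a_I\,\chi_{I^*,e}.$$

The nodes $I^*$ are internal and distinct. Hence $AF_e=\rho e$, and $\|F_e\|\le\|D\|/2$ when $|e|=1$.

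Finally, fix a leaf $\omega$. The nodes $I\in\mathcal D$ with $\omega$ below $I^*$ form a chain. If the chain is empty, then $F_e(\omega)=0$. Otherwise let $I$ be its top node. The numbers $a_{I'}$ along the chain sum to at most $2a_I$. So $|F_e(\omega)|\le a_I/W\le|D(\omega)|$ by (4.3). □

Now define

$$H_0(X):=1+\|X\|^2-\ln(\eta+|AX|),\qquad H(X):=H_0(X)+K(AX)_b.$$

By (4.2), $H_0(X)\ge(1-\|X\|)^2\ge0$. Also,

$$H_0(X)\ge1+(m-2)\ln2\ge m/2\qquad\text{if }|AX|\le\eta. \tag{4.4}$$

For $X,X'\in[0,1]^\Omega$, (4.2) and $1/\eta\le K$ give

$$H(X)\le5K^2,\qquad|H(X)-H(X')|\le6K^2\|X-X'\|_\infty. \tag{4.5}$$

Let $M\ge12K^3$ be even. Take a vector $x$ of 0-1 variables with a block of $M$ variables for every leaf, and a further vector $h$ of $M$ such variables. Let $\bar x\in\mathbb R^\Omega$ be the vector of block means. Put

$$S:=\{(x,h):\ \|h\|_1\ge H(\bar x)\}. \tag{4.6}$$

**Theorem 4.2.** *The set* (4.6) *satisfies*

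$$\gamma_k(S)\le(k-1)(2k+5)\qquad\text{and}\qquad\gamma_{k+1}(S)\ge\frac m{2k+2}-2.$$

**Proof.** *Part 1: $k$ cost functions.* By Lemma 2.1(b), it suffices to round points on segments with error $2k+5$. Let $c^1,\dots,c^k$ be normalized, and let

$$(y,h)=(1-\theta)(u,g)+\theta(v,g'),\qquad(u,g),(v,g')\in S,\quad0\le\theta\le1/2.$$

Put $d:=\theta(v-u)$. Let $U,V,Y,D$ be the vectors of block means of $u,v,y,d$, and put $r:=\|D\|$. Write

$$P(X):=1+\|X\|^2+K(AX)_b$$

for the quadratic part of $H$. We have

$$(1-\theta)P(U)+\theta P(V)=P(Y)+\theta(1-\theta)\|V-U\|^2\ge P(Y)+r^2,$$

$$(1-\theta)|AU|+\theta|AV|\le|AY|+2|AD|.$$

Both endpoints are feasible and the logarithm is concave. Hence

$$\|h\|_1\ge P(Y)+r^2-\ln\big(\eta+|AY|+2|AD|\big). \tag{4.7}$$

Apply Lemma 4.1 to $D$. For a variable $i$ in block $\omega$, put $\delta^e_i:=d_iF_e(\omega)/D(\omega)$, or $\delta_i^e:=0$ if $D(\omega)=0$. Then $\delta^e$ is linear in $e$ and has block means $F_e$. For $|e|=1$ we have $|\delta_i^e|\le|d_i|$, so $y+\delta^e$ lies in the unit cube.

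Since $\dim E=k+1$, there is a unit vector $e$ such that adding $\delta^e$ changes none of the $k$ costs. Choose its sign so that the term of $P(Y+F_e)$ that is linear in $e$ is nonpositive. Then

$$P(Y+F_e)\le P(Y)+r^2/4.$$

Choose $y'\in\{y,\,y+\delta^e\}$ so that $\alpha:=|A\bar y'|$ is as large as possible. Then $\alpha\ge|AY|$ and $\alpha\ge\rho/2$. By Lemma 4.1,

$$\eta+|AY|+2|AD|\le(1+4r)\eta+(1+16b)\alpha\le17b(1+r)(\eta+\alpha).$$

With (4.7) this yields

$$H(\bar y')\le\|h\|_1-\tfrac34r^2+\ln(1+r)+\ln(17b)\le\|h\|_1+\tfrac13+\ln(17b). \tag{4.8}$$

It remains to make $(y',h)$ integral. We use basic solutions, as in Beck and Fiala [2]. First pass to a vertex of the section of the unit cube on which the $k$ costs, $\|h\|_1$ and all block means keep their values. At most $k+1+b^m\le2b^m$ variables are then fractional. Fix the others, and pass to a vertex again, now preserving only the costs and $\|h\|_1$. At most $k+1$ variables remain fractional, and we round them up.

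Every cost has risen by at most $k+1$, and $\|h\|_1$ has not decreased. Every block mean has changed by at most $2b^m/M$, so $H$ has changed by at most 1, by (4.5). By (4.8), the constraint in (4.6) is now violated by at most $4/3+\ln(17b)\le b+2$. Since $H\le M$, setting at most $b+2$ further variables of $h$ to 1 restores it. The total error is at most $k+1+b+2=2k+5$.

*Part 2: $k+1$ cost functions.* Take $\beta=0$ and

$$c^q(x,h):=\|h\|_1+K(A\bar x)_q,\qquad q=1,\dots,k+1. \tag{4.9}$$

These functions are linear on the unit cube. By (4.2), the coefficients of $x$ have absolute value at most $2K^2/M$, so the costs are normalized.

Let $e:=(\frac12,-\frac12,0,\dots,0)$, and let $I$ be the root. The two functions $\frac12\pm\chi_{I,e}$ take values in $\{0,\frac12,1\}$ and have $H\le\frac32+\frac12\ln2<2$. They are therefore the block means of two members of $S$ with $\|h\|_1=2$. All costs equal 2 at the midpoint of these members, so $L_1(S)\le2$.

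Now let $(x,h)\in S$, let $f$ be its objective value, and put $w:=A\bar x$. Summing (4.9) and using (4.6), we get

$$(k+1)f\ge(k+1)\|h\|_1-Kw_b\ge k\|h\|_1+H_0(\bar x). \tag{4.10}$$

In particular, $0\le\|h\|_1\le2f$.

*Case 1: $|w|\le\eta$.* Then (4.4) and (4.10) give $f\ge m/(2k+2)$.

*Case 2: $|w|>\eta$.* We have $Kw_q\le f$ for $q\le k+1$, and $Kw_b\le\|h\|_1\le2f$. Every $w\in E$ has a coordinate that is at least $|w|/b$. Hence $f\ge K\eta/(2b)\ge m$.

In both cases $f-L_1(S)\ge m/(2k+2)-2$. □

We can now answer the question of Section 1 for all fixed numbers of cost functions.

**Theorem 4.3.** *For fixed integers $p>k\ge2$ and $n\to\infty$,*

$$\max\left\{\frac{\gamma_p(S)}{\gamma_k(S)}:\ S\subseteq\{0,1\}^n,\ |S|\ge2\right\}=\Theta(\log n).$$

**Proof.** The upper bound follows from Theorem 3.2 and $\gamma_2\le\gamma_k$. For the lower bound, take $M=12K^3$ in (4.6). This uses at most $24(bW)^{4m}$ variables. Choose the largest $m$ for which this number is at most $n$, add variables fixed at zero, and apply Theorem 4.2. □

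When $p$ grows, a factor at least linear in $p$ is also needed.

**Theorem 4.4.** *There are absolute constants $c_0,C_0>0$ such that, for $p\ge3$ and $n\ge C_0p^2$, some $S'\subseteq\{0,1\}^n$ satisfies*

$$\gamma_2(S')\le9\qquad\text{and}\qquad\gamma_p(S')\ge c_0\,p\log(n/p^2).$$

**Proof.** Put $t:=\lfloor p/3\rfloor$. Let $S$ be the set (4.6) with $k=2$ and $M=12tK^3$, and let $S':=S^t$.

Given two costs and a point of $\operatorname{conv}S'$, minimize the first cost over $\operatorname{conv}S'$ without raising the second. Some optimum lies on an edge of $(\operatorname{conv}S)^t$, so all but one of its $t$ components belong to $S$. Rounding the remaining component shows that $\gamma_2(S')\le\gamma_2(S)\le9$.

Let $c^1,c^2,c^3$ be the costs (4.9), and let $\bar c$ be their mean. For $z=(z^1,\dots,z^t)$, define the $3t$ costs

$$c^{j,q}z:=\sum_{l=1}^t\bar cz^l+t(c^q-\bar c)z^j,\qquad 1\le j\le t,\quad1\le q\le3.$$

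They are normalized, since the $h$-variables have coefficient 1 and $(1+2t)\,2K^2/M\le1$. Bounding the maximum over $j$ by the mean, we obtain for $z\in S'$

$$\max_{j,q}c^{j,q}z\ge\sum_{l=1}^t\max_qc^qz^l\ge tm/6.$$

All these costs equal $2t$ when every component is the midpoint used in Part 2 above. Hence $\gamma_p(S')\ge t(m/6-2)$. The number of variables is at most $24t^2\cdot240^{4m}$, and we again take $m$ as large as $n$ allows. □

For $3\le p\le n^{1/3}$ and large $n$, the worst ratio $\gamma_p/\gamma_2$ thus lies between constant multiples of $p\log n$ and $p^2\log n$. We have not determined the exponent of $p$. Nor do we claim that linear optimization over the sets (4.6) is polynomial.

## References

[1] N. Bansal and V. Nagarajan, Approximation-friendly discrepancy rounding, in: Proc. IPCO (2016); arXiv:1512.02254.

[2] J. Beck and T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981) 1–8.

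[3] A. Berger, V. Bonifaci, F. Grandoni and G. Schäfer, Budgeted matching and budgeted matroid intersection via the gasoline puzzle, Math. Programming 128 (2011) 355–372.

[4] D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956) 1–8.

[5] R. Carr and S. Vempala, Randomized metarounding, Random Structures Algorithms 20 (2002) 343–352.

[6] E. Casini and P.L. Papini, Almost convex sets and best approximation, Ricerche Mat. 40 (1991) 299–310.

[7] C. Chekuri, J. Vondrák and R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, in: Proc. SODA (2011) 1080–1097.

[8] S.-J. Chung, H.W. Hamacher, F. Maffioli and K.G. Murty, Note on combinatorial optimization with max-linear objective functions, Discrete Appl. Math. 42 (1993) 139–145.

[9] S.J. Dilworth, R. Howard and J.W. Roberts, Extremal approximately convex functions and estimating the size of convex hulls, Adv. Math. 148 (1999) 1–43.

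[10] K. Elbassioni, Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations, arXiv:1907.06786 (2019).

[11] F. Grandoni, R. Ravi, M. Singh and R. Zenklusen, New approaches to multi-objective optimization, Math. Programming 146 (2014) 525–554.

[12] F. Grandoni and R. Zenklusen, Optimization with more than one budget, arXiv:1002.2147 (2010).

[13] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization (Springer, Berlin, 1988).

[14] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015) 1573–1582.

[15] J. Spencer, Six standard deviations suffice, Trans. Amer. Math. Soc. 289 (1985) 679–706.

[16] R.M. Starr, Quasi-equilibria in markets with non-convex preferences, Econometrica 37 (1969) 25–38.
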